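# Multivariate Feature Extraction by a Single Objective: A Classification Under Weak Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multivariate dependence is often summarized by the leading eigenfunctions of an operator built from conditional expectations. We determine when such features can be obtained by maximizing a single objective, meaning an arbitrary functional of the joint law of the network outputs. Take any symmetric noncommutative polynomial in conditional expectations that acts on the features of one variable $X$ and whose lowest-order part is not always negative semidefinite. We prove that its leading features can be extracted from all sources with small maximal correlation, on general alphabets, if and only if its top eigenvalue obeys the data processing inequality on those sources. This happens exactly when the operator is a locally increasing polynomial of the bivariate maximal correlation operator between $X$ and one randomly chosen variable. An average of H-scores then suffices. The same classification holds on finite alphabets for covariance-based objectives of bounded width. The data processing criterion also covers components defined by sums, intersections and complements of feature spaces. In contrast, every symmetric polynomial in conditional expectations has a max–min objective of fixed width, valid at any strength of dependence.**

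## I. Introduction

The maximal correlation functions of two variables can be computed in two ways. One can alternate regressions [2], or one can maximize a single function of the outputs of two networks, such as the H-score [3]. Regressions are easily combined into operators involving many variables. It is much less clear which of these operators still come with a training objective.

Xu and Zheng [1] took up this design problem for learning with side information. Their nested H-score extracts the features of $X$ that are informative about $Y$ given $S$, provided that the auxiliary outputs are as wide as the rank of the $X$–$S$ dependence. Later nested objectives have similar rank conditions [4], [5], while Fröhlich et al. [6] learn conditional features by bi-level optimization. These works construct objectives for particular operators. They leave open which operators admit a single objective when the rank is not bounded in advance.

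We answer this question for polynomial operators on the features of one variable. Let $X$ be observed together with views $V_1,\dots,V_m$. Let $h$ be any symmetric linear combination of products of conditional expectations, acting on features of $X$. We assume a nondegeneracy condition, which holds for every nonzero $h$ that is always positive semidefinite. We show that a single objective can extract the leading features of $h$ from all weakly dependent sources if and only if

$$h=\varphi(p_1T_1+\dots+p_mT_m),\qquad T_if\triangleq\mathbb E\big[\,\mathbb E[f(X)|V_i]\,\big|X\big],\tag{1}$$

for a probability vector $p$ and a polynomial $\varphi$ that increases just to the right of $0$. These are the maximal correlation functions between $X$ and a view drawn at random from $p$. Within this class, therefore, no objective can do more than an average of ordinary H-scores.

The classification follows from a criterion that also applies to the subspace decompositions of [1], [4]: extraction is possible exactly when the top eigenvalue obeys the data processing inequality. When the inequality fails, there is a source on which every choice of outputs has an identically distributed twin that is independent of the desired features. For polynomials in conditional expectations, we also give quantitative versions on finite alphabets, and show that a second, minimizing player removes the obstruction.

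Losses that depend on the law of the outputs were studied for two variables in [7]. Comparing representations with equal laws is a known source of impossibility results [8], [9]. The closest algebraic result is Volčič's classification of locally quasiconvex free polynomials [10], and we use his free Bertini theorem as he does there. Our condition is one of monotonicity on a cone, and it excludes convex polynomials such as $T_1^2+T_2^2$. It constrains only the top eigenvalue, unlike the operator monotonicity of [12]. Testing a derivative on linearly independent word vectors is a standard technique of free convexity; see [13].

All results concern population objectives and unrestricted feature extractors, and the negative results are worst-case over sources. We do not classify nonpolynomial functions of the $T_i$, or operators acting jointly on the features of several variables.

## II. Notations

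### A. Sources and Feature Spaces

Fix a partial order $\preceq$ on $\{1,\dots,m\}$. A *view system* $V=(V_1,\dots,V_m)$ consists of random variables such that $V_i$ is a function of $V_j$ whenever $i\preceq j$. Side information corresponds to $V_1=S$ and $V_2=(S,Y)$. A *source* is the law $P$ of $(X,V)$. Alphabets are standard Borel, and a source is *finite* if they are all finite.

We write $\mathcal F_Z$ for the space of zero-mean, square-integrable functions of $Z$, with $\langle f,g\rangle=\mathbb E[fg]$. The conditional expectations $E_X$, $E_V$, $E_i$ are the orthogonal projections onto $\mathcal F_X$, $\mathcal F_V$, $\mathcal F_{V_i}$. The maximal correlation is $\rho(P)\triangleq\|E_VE_X\|$. The Hilbert–Schmidt norm of $E_VE_X$ is the norm $\|\tilde\ell_P\|$ of the centered likelihood ratio used in [1].

A view system $V'$ is a *processing* of $V$ if each $V_i'$ is a function of $V_i$. A processing of a source may also replace $X$ by a function of $X$. A *product* of sources or view systems takes independent *blocks* and collects the corresponding variables of all blocks.

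### B. Filters and Rules

**Definition 1.** *A* filter *$b$ assigns to each tuple $E=(E_1,\dots,E_m)$ of orthogonal projections on a real Hilbert space an operator $b(E)$ on that space. We require that $\sup_E\|b(E)\|<\infty$, that $b(0,\dots,0)=0$, and that $b(E)U=Ub(E')$ for every isometry $U$ with $E_iU=UE_i'$ for all $i$.*

Thus a filter can be evaluated separately on each subspace that is invariant under all $E_i$. Each $E_i$ is a filter. Filters are closed under linear combinations, products, adjoints, and taking the projection onto the closed range. Hence they include the projections onto all spaces generated from the $\mathcal F_{V_i}$ by closed sums, intersections and relative orthogonal complements.

Let $b_V$ denote $b(E)$ on $\mathcal F_V$, extended by zero to any larger feature space. We identify two filters if they give the same $b_V$ for all $V$. We call $b$ *monotone* if it is symmetric and $b_{V'}\le b_V$ for every processing $V'$ of every $V$. Taking $V'$ constant shows that monotone filters are positive semidefinite. On $\mathcal F_X$ we define

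$$M_b\triangleq E_X\,b_V\,E_X,\qquad\text{so that}\quad\|M_b\|=O(\rho^2)\quad\text{and}\quad T_i=M_{E_i}.\tag{2}$$

**Definition 2.** *Let $b_1,\dots,b_s$ be linearly independent filters whose span is closed under adjoints. A* rule *is a nonzero, formally symmetric, real noncommutative polynomial $h$ in $M_{b_1},\dots,M_{b_s}$ without constant term. It is* elementary *if the $b_a$ are polynomials in $E_1,\dots,E_m$. Let $h_r$ be its homogeneous part of lowest degree $r$. The rule is* nondegenerate *if $\langle f,h_r(P)f\rangle>0$ for some source $P$ and some $f\in\mathcal F_X$.*

The elementary rules are the operators described in Section I. For example, the conditional transition operator of [1] gives $\tau_{\mathsf C}^*\tau_{\mathsf C}=T_2-T_1$. We put

$$\lambda(P)\triangleq\sup_{\|f\|\le1}\langle f,h(P)f\rangle .$$

When $\lambda(P)>0$, the eigenfunctions of $h(P)$ with this eigenvalue are the *leading features*.

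### C. Objectives

An *output* is a square-integrable random vector

$$O=\big(f(X),\,F(X),\,G_1(V_1),\dots,G_m(V_m)\big),$$

where $f$ is scalar and the auxiliary features $F,G_i$ have prescribed finite dimensions. The total dimension is the *width*.

**Definition 3.** *An* objective *is any function of the law of $O$ with values in a totally ordered set. It is* second-order *if it depends only on the mean and covariance of $O$. It* extracts *$h$ on $P$ if its maximum is attained and $f$ is a leading feature at every maximizer.*

No continuity is assumed. The definition covers expected mini-batch losses, constraints on the law of the outputs, and lexicographic criteria. H-scores and nested H-scores are second-order.

## III. Rules Under Data Processing

### A. Probe Sources

Let $W\colon\mathbb R^n\to\mathcal F_V$ be linear, and put $|W|_\infty\triangleq\max_j\|We_j\|_\infty$. If $\sqrt n\,|W|_\infty\le1$, the *probe source* of $W$ has $X=(J,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, with

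$$\mathbb P(J=j,\ \sigma=\pm1\mid V)=\frac{1\pm\sqrt n\,(We_j)(V)}{2n}.$$

The features $u_j=\sqrt n\,\sigma\mathbb 1\{J=j\}$ are orthonormal and satisfy $E_Vu_j=We_j$. Their complement in $\mathcal F_X$ consists of functions of $J$, which is independent of $V$. Hence $\rho=\|W\|$ and $\|\tilde\ell_P\|=\|W\|_{\rm HS}$. For each processing $V'$ of $V$, the source $(X,V')$ has

$$M_b=W^*b_{V'}W\oplus0.\tag{3}$$

We write $\lambda(V',W)$ for the value of $\lambda$ computed from (3).

Complex maps $W=W_1+\mathrm iW_2$ can be used as well. Take two independent copies of $(V,V')$, and send $(x,y)\in\mathbb R^{2n}$ to $W_1x-W_2y$ on the first copy plus $W_2x+W_1y$ on the second. This replaces each $W^*b_{V'}W$ by its real form, which leaves the eigenvalues of $h$ unchanged.

We therefore choose a Hermitian basis $B_1,\dots,B_s$ of the complex span of the filters. We regard $h$ as an element of the free algebra $\mathbb C\langle x_1,\dots,x_s\rangle$, with $x_a^*=x_a$ and $h^*=h$. Finitely many view systems witness the linear independence of the $B_a$, so the $B_a$ are independent on their product $V$. For such a $V$, let $\mathcal K_n$ be the convex cone generated by the Hermitian tuples

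$$W^*BW\triangleq(W^*B_{a,V}W)_{a\le s},\qquad W\colon\mathbb C^n\to\mathcal F_V\otimes\mathbb C,\quad|W|_\infty<\infty .$$

A sum of such tuples is realized by placing its terms on different blocks of a product.

**Fact 1.** *The cone $\mathcal K_n$ has nonempty interior among the $s$-tuples of Hermitian $n\times n$ matrices.*

Indeed, suppose that a Hermitian tuple $(Y_a)$ is orthogonal to $\mathcal K_n$. Testing on $W=\xi y^*$ for all bounded $\xi$ gives $\sum_a(y^*Y_ay)B_{a,V}=0$ for all $y$. Hence every $Y_a$ vanishes.

**Remark 1.** A nonzero polynomial does not vanish on all Hermitian tuples once $n$ is large. By Fact 1, the operators $h(P)$ therefore determine the polynomial $h$. Moreover, if $h(P)\ge0$ for all $P$, then $h_r(M)=\lim_{c\downarrow0}c^{-r}h(cM)$ is positive semidefinite and not identically zero on $\mathcal K_n$. Every such rule is nondegenerate.

### B. A Dichotomy

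Call a noncommutative polynomial *irreducible* if it is not a product of two nonconstant polynomials. The next lemma, proved in Appendix A, will let us prescribe a perturbation freely on the vectors generated from an eigenvector.

**Lemma 1.** *Fix $s,D\ge1$ and let $n$ be large enough. Almost every $s$-tuple $M^0$ of Hermitian $n\times n$ matrices has the following property. Let $M=cM^0$ with $c>0$, and suppose that $q(M)v=0$ for some $v\ne0$ and some irreducible $q$ of degree $D$. Then the vectors $w(M)v$, over all words $w$ of length less than $D$, are linearly independent.*

Call a real polynomial $\varphi$ *admissible* if $\varphi(0)=0$ and its lowest nonzero coefficient is positive. The following dichotomy is the main step of the classification. We establish it in Appendix B.

**Proposition 1.** *For a nondegenerate rule $h$, at least one of the following holds.*

1. *$h=\varphi(M_b)$, where $\varphi$ is admissible and $b$ is a monotone filter in the span of $b_1,\dots,b_s$.*
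2. *There are a view system $V$, a processing $V'$, and constants $n,\kappa,C>0$ with the following property. For every small $c>0$, some $W_c\colon\mathbb R^n\to\mathcal F_V$ with $|W_c|_\infty\le C\sqrt c$ satisfies*
$$\lambda(V',W_c)>\lambda(V,W_c)\ge\kappa c^r.\tag{4}$$
*If $h$ is elementary, $V$ can be taken finite.*

For elementary rules, the first alternative can be made explicit, as shown in Appendix C.

**Proposition 2.** *A polynomial filter is monotone if and only if it equals $\sum_ip_iE_i$ with all $p_i\ge0$.*

## IV. Classification of Extractable Features

Our first theorem treats all nondegenerate rules. Its proof is in Appendix D.

**Theorem 1.** *For a nondegenerate rule $h$, the following are equivalent.*

- *(a) For some $\epsilon>0$, every source that has $\rho\le\epsilon$ and has a leading feature admits an objective that extracts $h$. The objective and its width may depend on the source.*
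- *(b) For some $\epsilon>0$, we have $\lambda(P')\le\lambda(P)$ whenever $\rho(P)\le\epsilon$ and $P'$ is a processing of $P$.*
- *(c) $h=\varphi(M_b)$ for an admissible $\varphi$ and a monotone filter $b$.*

*If these hold, one objective serves all sources in (a). If they fail, there are sources with leading features and arbitrarily small $\rho$ on which every output has the same law as another output that is independent of all leading features.*

For elementary rules the answer is bivariate, and it can be detected on finite alphabets. Recall the scalar H-score $\mathscr H(f,g)=\operatorname{cov}(f,g)-\frac12\mathbb E[f^2]\,\mathbb E[g^2]$.

**Theorem 2.** *For a nondegenerate elementary rule $h$, conditions (a)–(c) are equivalent to each of the following.*

- *(d) For some $d$ and $\epsilon>0$, every finite source with $\|\tilde\ell_P\|\le\epsilon$ and $\lambda(P)>0$ admits a second-order objective of width at most $d$ that extracts $h$.*
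- *(e) $h$ has the form (1), with $\varphi$ admissible and $p$ a probability vector.*

*In this case $\sum_ip_i\mathscr H(f,G_i)$, with scalar $G_i$, extracts $h$ on every source that has a leading feature and small enough $\rho$. The leading features are the top maximal correlation functions of $X$ and $(I,V_I)$, where $I\sim p$ is independent of $(X,V)$.*

**Example 1.** For two incomparable views, none of the rules
$$T_1T_2+T_2T_1,\qquad T_1T_2T_1,\qquad T_1^2+T_2^2,\qquad E_XE_1E_2E_1E_X$$
has the form (1). None of them involves a subtraction, yet all of them fail (a) and (d). The conditional rule $T_2-T_1$ fails as well.

**Example 2.** The projection $b$ onto the closure of $\mathcal F_{V_1}+\mathcal F_{V_2}$ is monotone, so the additive component $M_b$ satisfies (a). With $1,2\preceq3$, the interaction filter $E_3-b$ is not monotone. To see this, let $V_3=(A,A')$ be a pair of independent uniform signs. The product $AA'$ is a pure interaction when $V_1=A$ and $V_2=A'$, and it becomes additive when $V_1$ is enlarged to $V_3$. Hence the interaction component fails (a).

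The exact twins in Theorem 1 use infinite alphabets. This is unavoidable, since on a finite source injective outputs reveal everything. The next result gives the price on finite alphabets, in width and in precision. Theorems 2 and 3 are proved together in Appendix E.

**Theorem 3.** *Let $h$ be a nondegenerate elementary rule that fails (e), and let $\epsilon>0$.*

1. *For every $d$ there is a finite source with $\|\tilde\ell_P\|\le\epsilon$, $\lambda(P)>0$ and $|\mathcal X|\le C_hd$, where $C_h$ depends only on $h$, with the following property. Every output of width at most $d$ has the same mean and covariance as an output uncorrelated with all leading features.*
2. *There are finite sources $P',P$ with $\lambda(P')>0$ such that, for all $N\ge1$, the product $P'\times P^N$ has $\rho\le\epsilon$ and has the same leading features as $P'$. For every output $O$ on this product, there is an output $\tilde O$ independent of the leading features with*
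$$D(P_{\tilde O}\,\|\,P_O)\le H(O)/N.$$

For instance, consider a $[0,1]$-valued loss on a batch of $L$ outputs of $\beta$ bits each. By Pinsker's inequality, its expectations under $O$ and $\tilde O$ differ by at most $\sqrt{L\beta\ln2/(2N)}$.

## V. Learning Algorithms

### A. One Player

The objective in the proof of Theorem 1 uses the whole law of the outputs. For the components of a subspace decomposition on finite alphabets, covariances are enough (Appendix F).

**Proposition 3.** *Let $b$ be a monotone filter obtained from $E_1,\dots,E_m$ by finitely many linear combinations, products and range projections. Then one second-order objective, whose width depends only on $b$, extracts $M_b$ on every finite source with $M_b\ne0$.*

### B. Two Players

Let $h$ be any elementary rule. Put $V_0=X$ and $E_0=E_X$, and write $h=\sum_wc_wE_XwE_X$, a finite sum over nonempty words in $E_0,\dots,E_m$. All features in this subsection are zero-mean and $k$-dimensional. We write $\langle f,g\rangle=\mathbb E[f^{\rm T}g]$ and $\Lambda_f=\mathbb E[ff^{\rm T}]$.

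Let $\mathcal U$ be the set of nonempty suffixes of these words and of their reversals. For each $u=E_iu'\in\mathcal U$, introduce two features $g_u,y_u$ of $V_i$, and set $g_\varnothing=f$. For $w=E_{i_L}\cdots E_{i_1}$, let $w_j=E_{i_j}\cdots E_{i_1}$ and $\bar w_j=E_{i_j}\cdots E_{i_L}$, with $w_0=\varnothing$. Define

$$S_w\triangleq\langle f,g_w\rangle+\sum_{j=1}^L\langle g_{\bar w_j},\,g_{w_{j-1}}-g_{w_j}\rangle,$$

$$\mathscr G(f,g,y)\triangleq\sum_wc_wS_w-\frac12\operatorname{tr}\Lambda_f^2+\kappa\sum_{u\in\mathcal U}\big(\|y_u\|^2-2\langle y_u,\,g_{u'}-g_u\rangle\big).$$

The correction in $S_w$ follows sequential doubly robust estimation [17]. The last sum is the dual form of a conditional moment penalty [18]. The function $\mathscr G$ depends only on covariances, and it uses $k(1+2|\mathcal U|)$ outputs on every source. Appendix G shows that it is exact.

**Theorem 4.** *Let $h$ be elementary and $\kappa>\sum_w|c_w|\,|w|$. For every source and every $f$,*

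$$\max_g\min_y\mathscr G(f,g,y)=\langle f,hf\rangle-\tfrac12\operatorname{tr}\Lambda_f^2.\tag{5}$$

*For $k=1$, on any source with a leading feature, the maximizers of (5) are the leading features with $\|f\|^2=\lambda(P)$. On a finite source where $h$ has at least $k$ positive eigenvalues, the maximizers are given by $f\otimes f=\sum_{j\le k}\lambda_jf_j^*\otimes f_j^*$, where the $(\lambda_j,f_j^*)$ are $k$ top orthonormal eigenpairs.*

## Appendix

### A. Proof of Lemma 1

We combine the dimension expansion of generic matrices (cf. [14]) with a count of Schreier type (cf. [15]). Let $L$ be the number of words of length at most $D$, and let $n>L^2+L$. We claim that almost every tuple $M$ satisfies the following implication for all complex subspaces $U\subset Z$ with $\dim Z\le L$:

$$M_aU\subset Z\ \text{ for all }a\quad\Longrightarrow\quad s\dim U\le\dim Z.\tag{6}$$

Fix $\nu=\dim Z$ and $\nu'=\dim U$ with $s\nu'\ge\nu+1$. The flags $U\subset Z$ form a manifold of real dimension $2\nu(n-\nu)+2\nu'(\nu-\nu')$. For a fixed flag, the inclusions say that the block of each $M_a$ from $U$ to $Z^\perp$ vanishes. This block is off-diagonal, so these are $2s\nu'(n-\nu)$ independent real conditions. The pairs consisting of a flag and such a tuple thus form a manifold of dimension at most
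$$sn^2-2(n-\nu)+2\nu^2<sn^2.$$
Its image in the space of tuples is null. This proves (6), which is also invariant under scaling $M$.

Order words by length and then lexicographically. Call $w$ *dependent* if $w(M)v$ lies in the span of the vectors of earlier words, and *free* otherwise. Left multiples of dependent words are dependent, so suffixes of free words are free.

Let $U$ and $Z$ be the spans of the vectors $w(M)v$ with $|w|<D$ and with $|w|\le D$, respectively. There are $s\dim U$ words $x_aw$ with $w$ free and $|w|<D$. They include all $\dim Z-1$ nonempty free words of length at most $D$. By (6), at most one of them is dependent.

The shortest dependent suffix of any dependent word of length at most $D$ is a word of this kind. The leading word of $q$ is dependent, so there is exactly one such word, $w_*$. Choose a polynomial $q_*$ with leading word $w_*$ and $q_*(M)v=0$.

Any nonzero polynomial of degree at most $D$ that annihilates $v$ has a leading word of the form $uw_*$. Subtracting a multiple of $uq_*$ lowers its leading word. By induction, $q=q'q_*$ for some $q'$. Irreducibility forces $q'$ to be constant, so $|w_*|=D$. Hence every shorter word is free. □

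### B. Proof of Proposition 1

By Section III-A, it suffices to construct complex maps $W_c$. We use two results on a nonconstant $q\in\mathbb C\langle x\rangle$. Here $q$ is *composite* if $q=\psi(z)$ for a univariate $\psi$ of degree greater than one.

- [11, Theorem 5.3] The centralizer of $q$ equals $\mathbb C[z]$ for some $z$.
- [10, Theorem 3.2] If $q$ is not composite, then $q-t$ is irreducible for all but finitely many $t\in\mathbb C$.

*Step 1: Reduction to a noncomposite polynomial.* Choose $q$ of least degree such that $q(0)=0$ and $h=\varphi(q)$ for some polynomial $\varphi$. Then $\varphi(0)=0$, and neither $q$ nor $q^*$ is composite. Both commute with $h$, so both are affine in a generator of the centralizer of $h$. Thus $q^*=\zeta q$ with $|\zeta|=1$. After multiplying $q$ by a square root of $\zeta$, we have $q^*=q$, and then $\varphi$ is real. Put $D=\deg q$.

*Step 2: Approximation.* Below we choose view systems and finitely many functions that witness strict inequalities or linear independence. By density, the functions can be taken bounded.

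If $h$ is elementary, the view systems can also be taken finite. Let $[\cdot]_l$ denote refining finite quantizations that generate the Borel sets. Replace $V_i'$ by $([V_j']_l)_{j\preceq i}$ and $V_i$ by $([V_j]_l,[V_j']_l)_{j\preceq i}$. By martingale convergence, the conditional expectations converge strongly as $l\to\infty$, and so do polynomials in them. The witnesses therefore survive for large $l$. Projecting the functions onto the quantized feature space does not change the matrix entries involved.

*Step 3: The case $D=1$.* Now $q=M_b$ for a Hermitian complex combination $b$ of the filters, and $h_r=\alpha q^r$, where $\alpha$ is the lowest coefficient of $\varphi$. By nondegeneracy, after changing the sign of $q$ if necessary, we have $\alpha>0$ and $\langle\xi_0,b_{V^0}\xi_0\rangle>0$ for some $V^0$ and $\xi_0$.

Suppose first that $b_{V'}\le b_V$ for all processings. Then $b$ and its complex conjugate $\bar b$ are nonzero and positive semidefinite. Since $h_r$ is real, the $r$-th tensor powers of $b$ and $\bar b$ agree. Hence $\bar b$ is a unimodular multiple of $b$, and positivity gives $\bar b=b$. This is the first alternative.

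Otherwise, some processing of a system $V^1$ strictly increases $\langle\xi_1,b\,\xi_1\rangle$ for some $\xi_1$. Let $V=V^0\times V^1$, and let $V'$ apply this processing to the second block. For large $K$, the function $\xi=K\xi_0+\xi_1$ satisfies
$$\mu'\triangleq\langle\xi,b_{V'}\xi\rangle>\mu\triangleq\langle\xi,b_V\xi\rangle>0.$$
With $W_c=\sqrt c\,\xi$, the two eigenvalues are $\varphi(c\mu')$ and $\varphi(c\mu)$. Thus (4) holds for small $c$.

*Step 4: The case $D\ge2$.* Take a source witnessing nondegeneracy. Its operators are $M_b=W^*b_VW$ with $W=E_V|_{\mathcal F_X}$. Compose $W$ with finite-rank projections that tend strongly to the identity. This gives a map with finite-dimensional domain for which $h_r$ still has a positive eigenvalue.

Taking a product, we obtain one system $V^\circ$ that carries this witness and on which the $B_a$ are linearly independent. Pad the witness with zero columns until $n$ is large enough for Lemma 1. By Fact 1, the interior of $\mathcal K_n$ is dense in $\mathcal K_n$. We can therefore fix an interior point $M^0$ that satisfies Lemma 1 and for which $h_r(M^0)$ has a positive eigenvalue.

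Let $M=cM^0$ with $c$ small. The top eigenvalue of $h(M)$ is at least $\kappa c^r$ for a fixed $\kappa>0$. It equals $\varphi(t)$ for some eigenpair $q(M)v=tv$ with $\|v\|=1$. We have $t\ne0$ and $t=O(c)$. For small $c$, it follows that $\varphi'(t)\ne0$ and that $q-t$ is irreducible. By Lemma 1, the vectors $w(M)v$ with $|w|<D$ are linearly independent.

Write $q=\sum_wq_ww$. Choose a word $w_0$ of length $D-1$ such that $q_{x_aw_0}\ne0$ for some $a$. Then $A\triangleq\sum_aq_{x_aw_0}B_a$ is nonzero on $V^\circ$. Given bounded $\xi,\eta$, choose a linear map $W$ with bounded columns such that
$$Wv=\xi,\qquad Ww_0(M)v=\eta,\qquad Ww(M)v=0\ \text{ for all other words with }|w|<D.$$
Put $\Delta=W^*BW$. Differentiating $h=\varphi(q)$ and using $q(M)v=tv$ gives

$$\begin{aligned}\frac{d}{d\delta}\Big|_{\delta=0}v^*h(M+\delta\Delta)v&=\varphi'(t)\sum_{u,a,w}q_{ux_aw}\big\langle Wu^*(M)v,\ B_aWw(M)v\big\rangle\\&=\varphi'(t)\Big(\sum_aq_{x_a}\langle\xi,B_a\xi\rangle+2\operatorname{Re}\langle\xi,A\eta\rangle\Big).\end{aligned}\tag{7}$$

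There is no term quadratic in $\eta$, because $w_0^*x_aw_0$ has length $2D-1>D$. Since $A\ne0$, we can choose $\xi$ and $\eta$ so that (7) is negative. For all small $\delta>0$, the top eigenvalue of $h(c(M^0-\delta\Delta))$ is then strictly larger than that of $h(cM^0)$.

It remains to realize these two tuples with bounds that are uniform in $c$. The point $M^0$ is interior to a simplex with vertices in $\mathcal K_n$. Hence there is a fixed list $W_1,\dots,W_R$ such that every tuple near $M^0$ equals $\sum_l\theta_lW_l^*BW_l$ with $\theta_l\in[0,1]$. Choose $\delta$ so small that $M^0-\delta\Delta$ has this form and $\sqrt\delta\,|W|_\infty\le1$.

Let $V$ be the product of $R+1$ copies of $V^\circ$, and let $V'$ discard the last copy. Let $W_c$ be the sum of $\sqrt{c\theta_l}\,W_l$ on copy $l$, for $l\le R$, and $\sqrt{c\delta}\,W$ on the last copy. The tuple obtained from $V$ is $cM^0$, and the tuple obtained from $V'$ is $c(M^0-\delta\Delta)$. This proves (4). □

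### C. Proof of Proposition 2

Sufficiency is clear. For necessity, consider tuples of subspaces $H_i\subset\mathbb R^n$ with $H_i\subset H_j$ for $i\preceq j$, and let $E_i$ be their projections. For $Z\sim\mathcal N(0,I_n)$ and $V_i=E_iZ$, the isometry $y\mapsto y^{\rm T}Z$ intertwines $E_i$ with conditional expectation given $V_i$. Every monotone filter therefore satisfies

$$b(E')\le b(E)\quad\text{for any two such tuples with }H_i'\subset H_i\text{ for all }i.\tag{8}$$

Let $\mathcal B_l$ be the space of functions on these tuples given by polynomials of degree at most $l$. Let $L$ be least with $b\in\mathcal B_L$, and write $b=\sum_{|w|\le L}c_ww$. Suppose that $L\ge2$.

Fix a tuple and $v,z\in\mathbb R^n$. Add a new unit coordinate vector $e$, and enlarge every $H_i$ by the vector $e+\delta z$. With $z_i=(I-E_i)z$, the new projections are
$$E_i^\delta=\begin{bmatrix}E_i+\delta^2z_iz_i^{\rm T}&\delta z_i\\ \delta z_i^{\rm T}&1-\delta^2\|z_i\|^2\end{bmatrix}+O(\delta^3).$$
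For $w=E_{i_1}\cdots E_{i_l}$, define
$$\alpha_{w,j}=(I-E_{i_j})E_{i_{j-1}}\cdots E_{i_1},\qquad\beta_{w,j}=(I-E_{i_j})E_{i_{j+1}}\cdots E_{i_l}.$$
Write $\ell(q)=z^{\rm T}q(E)v$. Multiplying the block matrices gives
$$v^{\rm T}w(E^\delta)v=v^{\rm T}w(E)v+\delta^2\sum_{j\le k}\ell(\alpha_{w,j})\,\ell(\beta_{w,k})+O(\delta^3).$$
The terms with $j<k$ come from passing through the new coordinate between positions $j$ and $k$. By (8),

$$\sum_wc_w\sum_{j\le k}\ell(\alpha_{w,j})\,\ell(\beta_{w,k})\ge0.\tag{9}$$

The functionals $\ell$ of this kind form a vector space, by direct sums, and they separate the points of $\mathcal B_L$. Hence (9) holds for every linear functional on $\mathcal B_L$.

Take $\ell=\ell_1+t\ell_2$, where $\ell_1$ is evaluation at the zero tuple, $\ell_2$ vanishes on $\mathcal B_{L-1}$, and $\ell_2(b)=1$. The functional $\ell_2$ contributes only when $|w|=L$ and either $j=k=1$ or $j=k=L$. In each case it contributes to just one factor, and $\ell_1$ equals $1$ on the other. The left side of (9) is therefore a constant minus $t(\ell_2(b)+\ell_2(b^*))=2t$. This is negative for large $t$, a contradiction.

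Thus $b=\sum_ip_iE_i$ on finite-dimensional tuples. By the quantization in Appendix B, the same holds on all view systems. Finally, apply (8) on $\mathbb R^1$ with $E_j=\mathbb 1\{j\succeq i\}$ and $E_j'=\mathbb 1\{j\succ i\}$ to obtain $p_i\ge0$. □

### D. Proof of Theorem 1

Assume (c). By (2), for small $\rho$ the spectrum of $M_b$ lies in an interval $[0,t_0]$ on which $\varphi$ is strictly increasing. Thus $\lambda(P)=\varphi(\mu)$ with $\mu=\|M_b\|$, and the leading features are the top eigenfunctions of $M_b$. Since
$$\mu=\sup\{\langle f,b_Vf\rangle\colon f\in\mathcal F_X,\ \|f\|\le1\},$$
processing cannot increase $\mu$. This proves (b).

For (a), use scalar $G_i$ and put $V_i^G=(G_j(V_j))_{j\preceq i}$, which is a processing of $V$. Define

$$\Phi=2\langle f,b_{V^G}f\rangle-\|f\|^4\tag{10}$$

if $\mathbb Ef=0$, and $\Phi=-\infty$ otherwise. This depends only on the law of the output. By monotonicity,
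$$\Phi\le2\langle f,M_bf\rangle-\|f\|^4\le2\mu\|f\|^2-\|f\|^4\le\mu^2.$$
Equality throughout forces $f$ to be a leading feature. It is attained by a leading feature with $\|f\|^2=\mu$, together with bounded injective Borel maps $G_i$.

Now assume that (c) fails. Take $V,V',W_c$ from Proposition 1. Let $P$ be the probe source of $W_c$, and let $P'$ be its image under the processing $\pi\colon(X,V)\mapsto(X,V')$. Then $\rho(P)=O(\sqrt c)$, so (4) refutes (b).

Let $Q$ be the product of independent blocks $Z_0\sim P'$ and $Z_1,Z_2,\ldots\sim P$. As in the tensorization of maximal correlation [16], its feature space is the orthogonal sum of the spaces $\bigotimes_{l\in A}\mathcal F_{Z_l}$ over finite nonempty sets $A$. Each conditional expectation preserves these summands and acts on them as a tensor product. In particular, $\rho(Q)=\rho(P)$.

When $|A|=1$, the rule acts as $h(P')$ or $h(P)$. When $|A|\ge2$, we have $\|E_VE_X\|=O(c)$ on the summand. Hence $\|M_{b_a}\|=O(c^2)$ and $\|h\|=O(c^{2r})$ there, uniformly in $A$. By (4), for small $c$ the leading features of $Q$ are exactly those of block $0$.

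Given any output $O=O(Z_0,Z_1,Z_2,\dots)$, define
$$\tilde O=O(\pi(Z_1),Z_2,Z_3,\dots).$$
The substitution acts separately on $X$ and on each view, so $\tilde O$ is again an output. It has the same law as $O$ and is independent of $Z_0$. If $O$ maximizes an objective, so does $\tilde O$, and the first coordinate of $\tilde O$ is not a leading feature. This refutes (a) and proves the last assertion. □

### E. Proof of Theorems 2 and 3

If (e) fails, Proposition 2 excludes the first alternative of Proposition 1. Hence (4) holds with a finite $V$. We first deduce Theorem 3.

*Part 1.* Put $\nu=n+\dim\mathcal F_V$ and $N=d\nu+1$. Take independent view blocks $V^{(0)}\sim V'$ and $V^{(1)},\dots,V^{(N)}\sim V$. Consider the probe source of
$$E_{V'}W_c\oplus W_c\oplus\dots\oplus W_c .$$
For small $c$ it is well defined and has $\|\tilde\ell_P\|\le\epsilon$. Its alphabet size is $|\mathcal X|=2n(N+1)\le C_hd$.

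Let $\mathcal W_l$ be spanned by $\mathcal F_{V^{(l)}}$ and the $n$ probe features $u_{l,j}$ of block $l$. We have $E_Vu_{l,j}\in\mathcal F_{V^{(l)}}$, and $E_Xg=\sum_j\langle u_{l,j},g\rangle u_{l,j}$ for $g\in\mathcal F_{V^{(l)}}$. Hence the spaces $\mathcal W_l$ are mutually orthogonal and invariant under $E_X$ and all $E_i$. Projecting a feature of one variable onto $\mathcal W_l$ therefore gives a feature of the same variable. By (3) and (4), all leading features lie in $\mathcal W_0$.

The spaces $\mathcal W_1,\dots,\mathcal W_N$ are copies of one space $\mathcal W$ of dimension at most $\nu$, so their sum is $\mathcal W\otimes\mathbb R^N$. Define $\iota\colon\mathcal W_0\to\mathcal W$ by matching the probe features and including $\mathcal F_{V'}$ in $\mathcal F_V$. This is an isometry, because $\langle E_{V'}W_ce_j,g\rangle=\langle W_ce_j,g\rangle$ for $g\in\mathcal F_{V'}$. It maps features of each variable to features of that variable.

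The components in $\mathcal W\otimes\mathbb R^N$ of at most $d$ output coordinates lie in $\mathcal W\otimes Z$ for a subspace $Z$ with $\dim Z\le d\nu<N$. Choose a unit vector $z\perp Z$. In each output coordinate, replace its component $o\in\mathcal W_0$ by $\iota(o)\otimes z$. The result is an output with the same mean and covariance, and it is orthogonal to $\mathcal W_0$.

*Part 2.* Use the sources $P',P$ of Appendix D, which are now finite. The same argument identifies the maximal correlation and the leading features of $P'\times P^N$. We freeze one block that carries little information, as in parallel repetition arguments [19].

By independence of the blocks, $\sum_{l=1}^NI(O;Z_l)\le H(O)$. Hence some $l\ge1$ and some value $z$ satisfy $D(P_{O|Z_l=z}\|P_O)\le H(O)/N$. Define
$$\tilde O=O(\pi(Z_l),Z_1,\dots,Z_{l-1},z,Z_{l+1},\dots,Z_N).$$
This is an output with law $P_{O|Z_l=z}$, and it is independent of $Z_0$.

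*Theorem 2.* If (e) fails, then (4) refutes (b), and Part 1 refutes (d). If (e) holds, then (c) holds with $b=\sum_ip_iE_i$. For $f\ne0$, put $\tilde f=f-\mathbb Ef$. The optimal $G_i$ is $E_i\tilde f/\mathbb E[f^2]$, which gives
$$\max_G\sum_ip_i\mathscr H(f,G_i)=\frac{\langle\tilde f,\sum_ip_iT_i\tilde f\rangle}{2\,\mathbb E[f^2]}.$$
This is maximized exactly at the top eigenfunctions of $\sum_ip_iT_i$. For small $\rho$ these are the leading features, so (d) holds with width $m+1$. Finally, $\sum_ip_iT_if=\mathbb E[\,\mathbb E[f(X)|I,V_I]\,|X]$. □

### F. Proof of Proposition 3

We claim that each filter $b$ built in the stated way, monotone or not, has a number $n_b$ with the following property. For every finite-dimensional tuple $(H_i)$ and every vector $f$, one can select at most $n_b$ vectors in each $H_i$ such that $b(E)f$ and $b(E)^*f$ are unchanged when each $H_i$ is shrunk to any subspace containing its selected vectors.

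For $b=E_i$, select $E_if$. For a linear combination, take the union of the selections. For a product $b_1b_2$, combine the selections for both factors at the vectors $f$, $b_2(E)f$ and $b_1(E)^*f$. The projection $y$ of $f$ onto the range of $b(E)$ is characterized by $y=b(E)z$ for some $z$, together with $b(E)^*(f-y)=0$. The selections for $b$ at $z$ and at $f-y$ preserve both equations. The claim follows by induction.

Give each $G_i$ dimension $n_b$. In (10), replace $b_{V^G}$ by $b(E^G)$, where $E_i^G$ projects onto the span of the centered coordinates of the $G_j$ with $j\preceq i$. By Definition 1, this objective is second-order. By (8), the upper bound following (10) still holds. It is attained by a leading feature $f$ with $\|f\|^2=\mu$, together with its selected vectors. □

### G. Proof of Theorem 4

For $u=E_iu'$, let $r_u=E_ig_{u'}-g_u$, and put $R^2=\sum_{u\in\mathcal U}\|r_u\|^2$. The minimum over $y$ is attained at $y_u=r_u$, so
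$$\min_y\mathscr G=\sum_wc_wS_w-\tfrac12\operatorname{tr}\Lambda_f^2-\kappa R^2.$$
For any $w=E_{i_L}\cdots E_{i_1}\in\mathcal U$, telescoping gives

$$wf-g_w=\sum_{j=1}^LE_{i_L}\cdots E_{i_{j+1}}r_{w_j},\qquad\text{so}\quad\|wf-g_w\|\le\sqrt L\,R.\tag{11}$$

Now let $w$ be a word of $h$. Both $r_{w_j}$ and $g_{\bar w_j}$ are features of $V_{i_j}$. Therefore
$$\langle f,wf\rangle=\langle f,g_w\rangle+\sum_j\langle\bar w_jf,\,r_{w_j}\rangle,\qquad S_w=\langle f,g_w\rangle+\sum_j\langle g_{\bar w_j},\,r_{w_j}\rangle.$$
Applying (11) to each $\bar w_j$, and then the Cauchy–Schwarz inequality, gives $|S_w-\langle f,wf\rangle|\le|w|R^2$. Hence
$$\min_y\mathscr G\le\langle f,hf\rangle-\tfrac12\operatorname{tr}\Lambda_f^2-\Big(\kappa-\sum_w|c_w||w|\Big)R^2 .$$
The choice $g_u=uf$ gives $R=0$ and attains equality, which proves (5).

For $k=1$, the right side of (5) is at most $\lambda\|f\|^2-\frac12\|f\|^4\le\frac12\lambda^2$, with equality exactly in the stated cases. On a finite source it equals $\frac12\big(\|h\|_{\rm HS}^2-\|h-f\otimes f\|_{\rm HS}^2\big)$. Its maximizers are therefore the $f$ for which $f\otimes f$ is a best positive semidefinite approximation of $h$ of rank at most $k$. □
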